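# The Cost of Unknown Packet Phases in On-Grid Sparse Channel Estimation: Minimax Error Over All Nonadaptive Beam Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost when a sparse millimeter wave (mmWave) channel is estimated from packets with different unknown phases. The channel has at most $K$ nonzero entries among $N$ Fourier angles, where $2\le K\le N/2$. It is measured in Gaussian noise of variance $\sigma^2$ by $P$ packets of $M$ beams, and the phase is constant within each packet. We optimize over all estimators and all nonadaptive, possibly random, beams of norm at most one. Let $L=\log(N/K)$. Once $MP$ exceeds a constant multiple of $KL$, the minimax squared error, up to a global phase and at a fixed high confidence, is of order
$$\frac{N\sigma^2}{MP}\left(KL+\sqrt{KP}\right).$$
When $K$, $N/K$ and $MP/(KL)$ grow and the confidence tends to one, the error matches that of the best scheme with known phases, including the leading constant, if and only if $P=o(KL^2)$. A polynomial-time receiver attains both results.

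## I. Introduction

A mmWave transmitter learns its channel by sending training beams. The channel has few paths, so compressed sensing (CS) can keep the training short. The beams are spread over several packets, however, and the oscillator loses its phase between packets. A designer therefore needs to know how much accuracy or training time this costs when the beams and the estimator are chosen as well as possible.

We first review what is known. Hu et al. [2] and Yi, Myers and Joseph [1] gave algorithms for this *partially coherent* model, and the lifting method of [3] also applies. The guarantee in [1] shows that partially coherent matching pursuit (PC-MP) finds one element of the support. With known phases, Candès and Davenport [4] bounded the error of every design, and exact constants are known for Gaussian designs [5], [6]. Without phases, minimax rates are known for Gaussian designs with noise added to the intensities [7], and special designs give stable recovery from $O(K\log N)$ magnitudes [8], [9]. Hashing finds the support from magnitudes [10], [11], and both [10] and [12] detect the support before recovering relative phases. To our knowledge, these works do not determine the best error under a transmit power limit, or its dependence on the number of packets.

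We determine this error for channels that are exactly sparse on the Fourier grid, with nonadaptive beams and at least a constant multiple of $KL$ measurements. Our contributions are the following.

- Unknown packet phases add a term of order $\sqrt{KP}$ to the CS term $KL$, and no design avoids it (Theorem 1).
- When $K$, $N/K$ and $MP/(KL)$ grow, the phases cost nothing to first order exactly when $P=o(KL^2)$ (Theorem 2).
- A polynomial-time algorithm attains these limits. It attains the optimal order with constant-modulus beams if $M\ge2$, $N$ is a power of two and $K\le N^{0.99}$ (Proposition 1).
- Designs with equal column norms in each packet, as in [1], lose an unbounded factor when $L$ and $P/(KL)$ grow (Proposition 2).

## II. Channel Model and Frame Structure

We use the model analyzed in [1]. The transmitter has $N$ antennas and the receiver has one. The channel is $\mathbf h=\mathbf U^*\mathbf x$, where $\mathbf U$ is the unitary Fourier matrix and $\mathbf x$ has at most $K$ nonzero entries. We assume throughout that $2\le K\le N/2$ and that $K$ and $\sigma$ are known. The path gains are arbitrary.

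A frame has $P$ packets of $M$ measurements. A beam $\mathbf f$ with $\|\mathbf f\|\le1$ contributes the row $(\mathbf{Uf})^*$ to the CS matrix $\mathbf A$. Packet $p$ yields
$$\mathbf y_p=e^{\mathsf j\phi_p}\mathbf A_p\mathbf x+\mathbf w_p,\qquad \mathbf w_p\sim\mathcal{CN}(0,\sigma^2\mathbf I_M),$$
with unknown $\phi_p$ and independent noise. We write
$$m=MP,\qquad L=\log(N/K),\qquad \nu=N\sigma^2/m.$$
A global phase cannot be identified, so we use the distance $\operatorname{dist}(\hat{\mathbf x},\mathbf x)=\min_\psi\|e^{\mathsf j\psi}\hat{\mathbf x}-\mathbf x\|$.

## III. Sparse Channel Estimation Algorithm and Its Optimality

### A. Minimax formulation

A *scheme* consists of an estimator and a possibly random matrix $\mathbf A$, drawn independently of the channel and known to the receiver. It has *error at most $r$ at confidence $1-\delta$* if
$$\Pr\{\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)>r\}\le\delta$$
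for each $K$-sparse $\mathbf x$ and each phase vector. The probability is over the scheme and the noise. Let $R_\delta$ be the infimum of such $r$ over all schemes.

### B. Partially coherent hashing and lifting (PC-HL)

The algorithm uses a tolerance $0<\epsilon\le0.01$ and large constants $\theta$ and $C_0$ that depend only on $\epsilon$ and $\delta$.

*Integration.* Split each packet into $Z=\lceil C_0KL/P\rceil$ segments of $M'=\lfloor M/Z\rfloor$ measurements. There are $T=PZ$ segments. In segment $q$, repeat one beam $\mathbf U^*\mathbf b_q$. The receiver adds the measurements, takes the squared modulus and divides by $M'\sigma^2$. It obtains the power
$$t_q=\left|\sqrt{N/T}\,\mathbf b_q^*\boldsymbol\xi+w_q\right|^2,\qquad \boldsymbol\xi=\sqrt{TM'/N}\;\mathbf x/\sigma,\tag{1}$$
where the $w_q$ are independent $\mathcal{CN}(0,1)$ variables.

*Support detection.* The following routine tests a set of at most $n\le N$ indices with $Q$ segments.

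- **Sweep, if $Q\ge n/\epsilon$.** Use each coordinate vector in $d=\lfloor Q/n\rfloor$ segments. Keep an index if its powers sum to more than $d+\sqrt{2dL}+L$.
- **Hash, if $Q<n/\epsilon$.** Let $H$ be the power of two in $(\theta Q/(2L),\theta Q/L]$, and let $d=\lfloor Q/H\rfloor$ and $B=\lceil n/H\rceil$. In each of $d$ independent rounds, place the indices in $H$ bins of $B$ positions by a uniformly random injection. Measure each bin with a vector whose entries on the bin have modulus $B^{-1/2}$ and independent uniform phases. Keep an index if the power of its bin exceeds $\tau=(1+3\epsilon)L/d$ in at least $(1-\epsilon)d$ rounds.

Hashing concentrates the energy of each path in a few strong observations, as flash signaling does in noncoherent communication [13].

Set $G=\lceil1/\epsilon\rceil$, or $G=1$ if $N<2/\epsilon^2$. Place all $N$ indices in $G$ classes of $n=\lceil N/G\rceil$ positions by a uniformly random injection. Run the routine on class $k$ with
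$$Q_k=\left\lfloor\frac{2(1-\epsilon)kT}{G(G+1)}\right\rfloor$$
segments, and let $S$ be the set of kept indices. The unequal shares affect only the leading constant. They resemble power allocation in superposition codes [14].

*Signal estimation.* Let $Q=\lfloor\epsilon T/2\rfloor$. In $2Q$ further segments, indexed by $q=1,\dots,2Q$, use beams $\mathbf f_q$ with independent entries. Each entry is zero with probability $1/2$, and otherwise uniform on $\{\pm1,\pm\mathsf j\}/\sqrt N$. Let $\mathbf a_q=\sqrt{2N}\,\mathbf{Uf}_q$, and let $\mathbf c_q$ be its restriction to $S$. As in $\ell_1$ PhaseLift [15], compute
$$\tilde{\mathbf X}\in\arg\min_{\mathbf X\succeq0}\sum_{q\le Q}|t_q-\mathbf c_q^*\mathbf X\mathbf c_q|.\tag{2}$$
Put $\eta=\sqrt{|S|/Q}$ and $\tilde\Gamma=1+\|\tilde{\mathbf X}\|^{1/2}$. For $q>Q$, let $\psi_q$ be the residual $t_q-\mathbf c_q^*\tilde{\mathbf X}\mathbf c_q$ clipped to $[-\tilde\Gamma/\eta,\tilde\Gamma/\eta]$. Then set
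$$\hat{\mathbf X}=\tilde{\mathbf X}+\frac1Q\sum_{q>Q}\psi_q(\mathbf c_q\mathbf c_q^*-\mathbf I).\tag{3}$$

**Algorithm 1: PC-HL**

1. Form the powers (1) and detect $S$. If $S$ is empty, output zero.
2. Compute (2) and (3).
3. From the largest eigenvalue $\lambda_1$ of $\hat{\mathbf X}$ and its unit eigenvector $\mathbf v_1$, form $\hat{\mathbf u}=\sqrt{\max(\lambda_1,0)}\,\mathbf v_1$.
4. Output $\hat{\mathbf x}=\sigma\sqrt{2N/M'}\,\hat{\mathbf u}$ on $S$, and zero elsewhere.

The receiver runs in polynomial time. It solves one semidefinite program, of order $|S|=O(K/\delta)$ with probability at least $1-\delta$.

**Proposition 1.** *For all $\epsilon_0,\delta\in(0,1)$ there is a constant $C$ with the following property. If $m\ge CKL$, then PC-HL with suitable constants has error at most*
$$\nu\left[\left(\tfrac12+\epsilon_0\right)KL+C\left(\sqrt{KP}+K\sqrt L+L\sqrt K\right)\right]\tag{4}$$
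*at confidence $1-\delta$. If also $M\ge2$, $N$ is a power of two and $K\le N^{0.99}$, then a version whose beam entries all have modulus $N^{-1/2}$ satisfies (4) with $1$ in place of $\frac12$.*

*Proof.* See Appendix A.

### C. Fundamental limits

**Theorem 1.** *There is an absolute constant $c>0$, and for each $0<\delta\le0.01$ a constant $C_\delta$, such that*
$$c\,\nu\left(KL+\sqrt{KP}\right)\le R_\delta\le C_\delta\,\nu\left(KL+\sqrt{KP}\right).$$
*The lower bound holds for all $M$ and $P$. The upper bound holds when $m\ge C_\delta KL$.*

For an exact comparison with coherent CS, consider a sequence of problems. Let $\kappa^\star$ be the infimum of the constants $\kappa$ for which some schemes have error at most $\kappa\nu KL$ at confidence tending to one. Define $\kappa_{\rm coh}$ in the same way for a receiver that knows the phases.

**Theorem 2.** *Suppose that $K\to\infty$, $N/K\to\infty$ and $m/(KL)\to\infty$. Then*
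$$\kappa^\star=\kappa_{\rm coh}\quad\Longleftrightarrow\quad \frac{P}{K\log^2(N/K)}\to0.$$
*Here $\kappa_{\rm coh}=1/2$. If $\limsup P/(KL^2)>\lambda$ for some $\lambda\in(0,1]$, then $\kappa^\star\ge1/2+c\lambda^4$ for an absolute constant $c>0$.*

*Proofs.* See Appendix B.

The value of $\kappa_{\rm coh}$ serves only as a benchmark, and we derive it to keep the comparison self-contained.

The term $\sqrt{KP}$ comes from the relative phases of the paths. Suppose each path delivers total energy $\ell$, in units of the noise variance. Within a packet, the only phase reference for one path is the sum of the others, whose energy is about $K\ell/P$. The information about the sign of that path is thus about $K\ell^2/P$, which is small until $K\ell$ reaches $\sqrt{KP}$.

The converse in Theorem 2 rests on a conflict between two tasks. To detect paths with the coherent constant, a design must put almost all the energy of each angle into $O(L)$ packets. If $P\ge\lambda KL^2$, a small fixed fraction of $K$ paths then rarely share such a packet, and their relative phases are lost.

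## IV. Comparison With Benchmarks

### A. Benchmark designs

The analysis in [1] assumes equal column norms in each packet. The shifted Zadoff–Chu beams in its simulations have this property. The next bound applies to every estimator used with such beams, including those of [1]–[3].

**Proposition 2.** *If the columns of each $\mathbf A_p$ have equal norms, the error at confidence $0.99$ is at least $c\,\nu\sqrt{KPL}$, for an absolute constant $c>0$.*

Such designs already fall behind coherent CS when $P\gg KL$. For $P\gg KL^2$, their error exceeds that of PC-HL by a factor of order at least $\sqrt L$.

### B. Results and discussion

The bounds also determine the training overhead. Let $\rho=\|\mathbf h\|^2/(N\sigma^2)$ be the signal-to-noise ratio before beamforming.

**Corollary 1.** *Fix $M$ and $0<\rho\le1$. The least $m$ for which some scheme achieves $\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)\le0.01\|\mathbf x\|^2$ at confidence $0.99$, for each $K$-sparse channel with this $\rho$, is within absolute constant factors of*
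$$M+\frac{KL}{\rho}+\frac{K}{M\rho^2}.$$

Both statements are proved in Appendix B. An estimate of this accuracy retains at least 99% of the beamforming gain. The last term is the price of partial coherence, and it dominates the CS term only when $M\rho<1/L$. Thus the coherent order of overhead remains achievable even when the average energy of a whole packet is below the noise variance.

Taking $M=1$ and $P=m$ covers a phase that changes arbitrarily at every measurement. Our constants are not optimized, and we make no numerical claim for small arrays.

## V. Conclusions and Future Work

For on-grid sparse channels, nonadaptive beams and at least a constant multiple of $KL$ measurements, we found the order of the minimax error under unknown packet phases. In the limit of Theorem 2, we also found exactly when it agrees with the coherent error to first order. Open problems include the leading constant beyond that range, off-grid paths, and matching bounds for gradual phase drift within a packet.

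## Appendix A: Proof of Proposition 1

Constants are chosen in the order $\theta$, $C_1$, $C_0$. The letter $C$ denotes constants that depend only on $\epsilon$ and $\delta$. They do not depend on $C_0$ until the final substitution for $T$.

### 1. Support detection

**Lemma 1.** *Run the detection routine with $Q\ge C_1KL$, and let $E_i=NQ|\xi_i|^2/(Tn)$.*

1. *If $\xi_i=0$, then $i$ is kept with probability at most $K/N$.*
2. *If $E_i\ge(1+8\epsilon)L$, then $E_i\Pr\{i\text{ is missed}\}\le C\sqrt{1+LQ/n}$.*

*Proof. Sweep.* A sum of $d$ independent unit exponential variables exceeds $d+\sqrt{2dL}+L$ with probability at most $e^{-L}=K/N$ [16, Lemma 1]. This proves part 1.

In general, the sum of the powers has mean $d+E'$ and variance $d+2E'$, where $(1-\epsilon)E_i\le E'\le E_i$. Part 2 is immediate if $E'\le\sqrt{2dL}/\epsilon$. Otherwise $L+\sqrt{2dL}\le(1-\epsilon)E'$. Chebyshev's inequality then bounds the miss probability by $(d+2E')/(\epsilon E')^2$, which gives part 2.

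*Hash.* Here $C_1KL\le Q<N/\epsilon$, so a large $C_1$ makes $L$ as large as needed. Hence
$$\frac{L}{2\theta}\le d\le\frac{2L}{\theta},\qquad \frac\theta2\le\tau\le3\theta,\qquad \frac nH>\epsilon d\ge\frac1\epsilon.$$
The energy of index $i$ in one round is $\mu=N|\xi_i|^2/(TB)$, and $(1-2\epsilon)E_i\le d\mu\le E_i$. Two given indices share a bin with probability at most $2/H$. So $i$ collides with another support index with probability at most
$$2K/H\le\pi_0:=4/(\theta C_1)\le e^{-3\theta}.$$

If $\xi_i=0$, a round exceeds $\tau$ with probability at most $e^{-\tau}+\pi_0\le2e^{-\tau}$. For large $\theta$, index $i$ is therefore kept with probability at most
$$4^de^{-(1-\epsilon)(1+3\epsilon)L}\le e^{-L}.$$

If $E_i\ge(1+8\epsilon)L$, then $\sqrt\tau\le(1-\epsilon)\sqrt\mu$. Without a collision, a round fails to exceed $\tau$ with probability at most $e^{-\epsilon^2\mu}$. With a collision, condition on everything except the random phase of entry $i$. A uniform point on a circle of radius $\sqrt\mu$ lies in a given disc of radius $\sqrt\tau$ with probability at most $\sqrt{\tau/\mu}$. Since $\mu\ge\theta/2$, for large $\theta$ a round fails with probability at most
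$$2e^{-\epsilon^2\mu}+\pi_0\sqrt{\tau/\mu}\le8^{-1/\epsilon}\sqrt{\tau/\mu}.\tag{5}$$
A miss requires more than $\epsilon d\ge2$ failures, so its probability is at most $2^d8^{-d}\tau/\mu$. Multiplying by $E_i\le2d\mu$ gives at most $3\theta$. ∎

### 2. Signal estimation

**Lemma 2.** *Fix a nonempty set $S$ and a vector $\boldsymbol\zeta$ with $\|\boldsymbol\zeta_{S^c}\|\le1$. Let $\mathbf u=\boldsymbol\zeta_S$ and $t_q=|\mathbf a_q^*\boldsymbol\zeta+w_q|^2$. If $Q\ge C|S|$, then $\operatorname{dist}^2(\hat{\mathbf u},\mathbf u)\le C\eta$ with probability at least $1-3\delta$.*

*Proof.* The entries $z$ of $\sqrt{2N}\mathbf f_q$ are independent and bounded. They satisfy $\mathbb Ez=\mathbb Ez^2=0$, $\mathbb E|z|^2=1$ and $\mathbb E|z|^4=2$. Consequently, for all vectors $\mathbf v$, all $r\ge1$ and all Hermitian $\mathbf X$,
$$\|\mathbf a^*\mathbf v\|_{L^r}\le C\sqrt r\,\|\mathbf v\|,\qquad \mathbb E\left[(\mathbf a^*\mathbf{Xa})(\mathbf{aa}^*-\mathbf I)\right]=\mathbf X.\tag{6}$$

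We first record a deviation bound. Let $(\psi_q,\mathbf c_q)$ be any $Q$ i.i.d. pairs with $\psi$ real, $|\psi|\le\Gamma/\eta$ and $\|\psi\|_{L^4}\le\Gamma$. Then
$$\mathbb E\Big\|\frac1Q\sum_q\psi_q(\mathbf c_q\mathbf c_q^*-\mathbf I)-\mathbb E[\psi(\mathbf{cc}^*-\mathbf I)]\Big\|\le C\Gamma\eta.\tag{7}$$
Indeed, for a unit vector $\mathbf v$ and an integer $r\ge2$, Cauchy–Schwarz and (6) give
$$\mathbb E\left|\psi(|\mathbf c^*\mathbf v|^2-1)\right|^r\le r!\,C^r\,\Gamma^2(\Gamma/\eta)^{r-2}.$$
By Bernstein's inequality [17], the sample mean deviates by at most $C\Gamma(\sqrt{s/Q}+s/(\eta Q))$ with probability at least $1-2e^{-s}$. A union bound over a $1/4$-net of at most $9^{2|S|}$ points, followed by integration in $s$, proves (7).

*The program (2).* Let $\boldsymbol\Delta=\mathbf X-\mathbf{uu}^*$ with $\mathbf X\succeq0$. This matrix has at most one negative eigenvalue. By (6), $\mathbb E(\mathbf c^*\boldsymbol\Delta\mathbf c)^2=\|\boldsymbol\Delta\|_F^2+(\operatorname{tr}\boldsymbol\Delta)^2$. Its nuclear norm therefore satisfies
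$$\|\boldsymbol\Delta\|_*\le|\operatorname{tr}\boldsymbol\Delta|+2\|\boldsymbol\Delta\|_F\le3\|\mathbf c^*\boldsymbol\Delta\mathbf c\|_{L^2}.$$
Also $\|\mathbf c^*\boldsymbol\Delta\mathbf c\|_{L^4}\le C\|\boldsymbol\Delta\|_*$. Hölder's inequality now gives $\mathbb E|\mathbf c^*\boldsymbol\Delta\mathbf c|\ge c\|\boldsymbol\Delta\|_*$.

Symmetrization, contraction [17] and (7) with random signs give
$$\mathbb E\sup_{\|\boldsymbol\Delta\|_*\le1}\Big|\frac1Q\sum_{q\le Q}|\mathbf c_q^*\boldsymbol\Delta\mathbf c_q|-\mathbb E|\mathbf c^*\boldsymbol\Delta\mathbf c|\Big|\le C\eta,$$
where the supremum is over Hermitian matrices. Since $\eta$ is small, with probability at least $1-\delta$ the sample mean is at least $(c/2)\|\boldsymbol\Delta\|_*$ for all $\mathbf X\succeq0$.

Put $\Gamma=1+\|\mathbf u\|$ and $e_q=t_q-|\mathbf c_q^*\mathbf u|^2$. By (6), $\|e_q\|_{L^4}\le C\Gamma$. Optimality in (2) gives
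$$\sum_{q\le Q}|\mathbf c_q^*(\tilde{\mathbf X}-\mathbf{uu}^*)\mathbf c_q|\le2\sum_{q\le Q}|e_q|.$$
By Markov's inequality, $\|\tilde{\mathbf X}-\mathbf{uu}^*\|_*\le C\Gamma$ with probability at least $1-2\delta$. This also implies $\Gamma/C\le\tilde\Gamma\le C\Gamma$.

*The correction (3).* Condition on such a $\tilde{\mathbf X}$. By (6), a fresh residual $r=t-\mathbf c^*\tilde{\mathbf X}\mathbf c$ satisfies
$$\|r\|_{L^4}\le C\Gamma,\qquad \mathbb E[r(\mathbf{cc}^*-\mathbf I)]=\mathbf{uu}^*-\tilde{\mathbf X}.$$
Since $|r-\psi|\le\eta r^2/\tilde\Gamma$, clipping changes this expectation by at most $C\Gamma\eta$ in operator norm. By (7),
$$\|\hat{\mathbf X}-\mathbf{uu}^*\|\le F:=C\Gamma\eta$$
except with probability $\delta$. Weyl's inequality gives $\|\hat{\mathbf X}-\hat{\mathbf u}\hat{\mathbf u}^*\|\le F$. With $D=\operatorname{dist}(\hat{\mathbf u},\mathbf u)$, we obtain
$$8F^2\ge\|\hat{\mathbf u}\hat{\mathbf u}^*-\mathbf{uu}^*\|_F^2\ge\tfrac12D^2\left(\|\mathbf u\|^2+\|\hat{\mathbf u}\|^2\right)\ge\tfrac12D^2\max(D^2,\|\mathbf u\|^2).$$
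Thus $D^2\le\min(4F,16F^2/\|\mathbf u\|^2)$. The first term is at most $C\eta$ when $\|\mathbf u\|\le1$, and the second is at most $C\eta$ otherwise. ∎

### 3. Combining the stages

We have $C_0KL\le T\le P+C_0KL$. Assume $m\ge2C_0KL/\epsilon$. Then either $Z=1$ or $M/Z\ge1/\epsilon$. In both cases $TM'\ge(1-\epsilon)m$, and $M'\ge2$ if $M\ge2$.

For large $C_0$, Lemma 1 applies to every class. An index in class $k$ has $E_i\ge(1-3\epsilon)\frac{2k}{G+1}|\xi_i|^2$. Call a support index *faint* if
$$k|\xi_i|^2<\Lambda:=(1+12\epsilon)(G+1)L/2.$$
This has probability at most $\Lambda/(G|\xi_i|^2)$. Each such event says that the position of $i$ is below a threshold. Positions are drawn without replacement, so these events are pairwise negatively correlated. The total faint energy therefore has mean at most $K\Lambda/G$ and variance at most $K\Lambda^2$.

Every other support index has $E_i\ge(1+8\epsilon)L$. By Lemma 1 and $KL\le N$, the expected missed energy of these indices is at most $CK\sqrt{1+LT/N}\le C\sqrt{KT}$. The expected number of false detections is at most $K$. Hence, with probability at least $1-3\delta$,
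$$|S|\le K+K/\delta,\qquad \|\boldsymbol\xi_{S^c}\|^2\le K\Lambda/G+CL\sqrt K+C\sqrt{KT}.\tag{8}$$

For large $C_0$, Lemma 2 applies to $\boldsymbol\zeta=\boldsymbol\xi/\sqrt{2T}$, because the estimation segments are independent of $S$. The squared error on $S$, in the scale of $\boldsymbol\xi$, is at most $CT\eta\le C\sqrt{KT}$. Therefore
$$\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)\le\frac{\nu}{1-\epsilon}\left[(1+12\epsilon)\frac{G+1}{2G}KL+CL\sqrt K+C\sqrt{KT}\right].$$
Substitute $T\le P+C_0KL$ and rescale $\epsilon$ and $\delta$ to get (4). If $G=1$ because $N<2/\epsilon^2$, then $L$ is bounded and the leading term is absorbed by $CK\sqrt L$.

### 4. Constant-modulus beams

Any complex number of modulus at most $N^{-1/2}$ is the average of $M'\ge2$ numbers of modulus $N^{-1/2}$; compare [18]. The receiver only uses sums over segments. It thus suffices to make all beam entries at most $N^{-1/2}$ in modulus. The sweep and estimation beams already satisfy this.

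For hashing, take $G=1$, so that $B=N/H$. Kahane's theorem [19] states that for all $B\ge B_0(\epsilon)$ there are unimodular $z_0,\dots,z_{B-1}$ with $|\sum_rz_re^{\mathsf jr\psi}|\le(1+\epsilon)\sqrt B$ for every $\psi$. It applies because $B>\epsilon d$ is large.

In each round draw a uniform odd $\omega$ modulo $N$, as in [20]. Bin $h\in\{0,\dots,H-1\}$ consists of the indices $\omega^{-1}(hB+r)\bmod N$ for $0\le r<B$, with coefficients $z_r/((1+\epsilon)\sqrt B)$. The bin is an arithmetic progression, so Kahane's bound makes the antenna weights at most $N^{-1/2}$ in modulus.

If $i-i'$ is an odd multiple of $2^s$, then $\omega(i-i')$ is uniform over the $N/2^{s+1}$ such multiples. At most $B/2^s$ of them lie in $(-B,B)$. The collision probability is thus still at most $2/H$. The path energies fall by a factor $(1+\epsilon)^2$, so we increase $\Lambda$ by this factor.

The random phases were used only in (5). A round now fails with probability at most $e^{-\epsilon^2\mu}+\pi_0$. If the first term is the larger, (5) still applies. Otherwise the miss probability is at most $2^d(2\pi_0)^{\epsilon d}\le e^{-100L}$ for large $C_1$. Since $K\le N^{0.99}$ implies $K\le e^{99L}$, all indices of this second kind are found except with probability $e^{-L}\le\delta$. The rest of the proof is unchanged, with $(G+1)/(2G)=1$. ∎

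## Appendix B: Proofs of the Fundamental Limits

Rescale so that $\sigma=1$. For any design, define
$$\gamma_{p,i}=\frac Nm\|\mathbf A_p(:,i)\|^2,\qquad g_i=\sum_p\gamma_{p,i}.$$
The power limit gives $\sum_i\gamma_{p,i}\le N/P$.

We use the following prior, with parameters $k\le K$ and $\ell>0$. Draw $k$ disjoint blocks of $n=\lfloor N/k\rfloor$ indices uniformly at random. Draw a uniform index $I_b$ in each block and independent uniform signs $s_b$. Set $\mathbf x=\sqrt{\nu\ell}\sum_bs_b\mathbf e_{I_b}$, and let the packet phases be independent and uniform. Writing $I=I_1$, we have
$$\mathbb Eg_I\le1,\qquad \mathbb E[\gamma_{p,I_b}\mid\mathbf A,I_{b'}]\le2/P\quad(b\ne b').\tag{9}$$

Let $\mathcal B(k,\ell)$ be the infimum of $\mathbb E\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)/(\nu k\ell)$ over estimators, for the given design. Projecting an estimate onto the ball of radius $\sqrt{\nu k\ell}$ does not increase its distance from $\mathbf x$. So a scheme with error at most $\nu r$ at confidence $1-\delta$ satisfies
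$$r\ge k\ell\,(\mathcal B(k,\ell)-4\delta).\tag{10}$$

### 1. Information in one packet

Let $\mathsf P_{\mathbf u}$ be the law of $e^{\mathsf j\phi}\mathbf u+\mathbf w$ with uniform $\phi$. Let $D_\alpha$ denote Rényi divergence, with $D_1$ the Kullback–Leibler divergence.

**Lemma 3.** *For $1\le\alpha\le2$,*
$$D_\alpha(\mathsf P_{\mathbf u+\mathbf v}\|\mathsf P_{\mathbf u})\le\|\mathbf v\|^2\min\{\alpha,\,50(\|\mathbf u\|^2+\|\mathbf v\|^2)\},\tag{11}$$
$$D_1(\mathsf P_{\mathbf u+\mathbf v}\|\mathsf P_{\mathbf u-\mathbf v})\le100\|\mathbf u\|^2\|\mathbf v\|^2.\tag{12}$$

*Proof.* Revealing $\phi$ shows that $D_\alpha(\mathsf P_{\mathbf u'}\|\mathsf P_{\mathbf u})\le\alpha\|\mathbf u'-\mathbf u\|^2$.

Now let $\|\mathbf u\|,\|\mathbf u'\|\le1$, and put $\mathbf X=\mathbf{uu}^*$ and $\mathbf X'=\mathbf u'\mathbf u'^*$. The density $F_{\mathbf u}=d\mathsf P_{\mathbf u}/d\mathsf P_0$ is at least $e^{-1}$ by Jensen's inequality. Gaussian integration gives
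$$\mathbb E_0F_{\mathbf u}F_{\mathbf u'}=\mathbb E_\phi\, e^{2\operatorname{Re}(e^{\mathsf j\phi}\mathbf u^*\mathbf u')}=\sum_{r\ge0}\frac{|\mathbf u^*\mathbf u'|^{2r}}{(r!)^2}.$$
The divergence $D_\alpha$ is at most the $\chi^2$ divergence, and $\|\mathbf X'^{\otimes r}-\mathbf X^{\otimes r}\|_F\le r\|\mathbf X'-\mathbf X\|_F$. Hence
$$D_\alpha(\mathsf P_{\mathbf u'}\|\mathsf P_{\mathbf u})\le e\sum_{r\ge1}\frac{\|\mathbf X'^{\otimes r}-\mathbf X^{\otimes r}\|_F^2}{(r!)^2}\le\frac{25}4\|\mathbf X'-\mathbf X\|_F^2.\tag{13}$$

For (11), let $s=2(\|\mathbf u\|^2+\|\mathbf v\|^2)$. If $s\le1$, apply (13) with $\|\mathbf X'-\mathbf X\|_F\le2\sqrt s\|\mathbf v\|$. If $s>1$, the minimum in (11) equals $\alpha$.

For (12), if $\|\mathbf u\|,\|\mathbf v\|\le1/2$, apply (13) with $\|\mathbf X'-\mathbf X\|_F\le4\|\mathbf u\|\|\mathbf v\|$. Otherwise use the known-phase bound together with $\mathsf P_{\mathbf u-\mathbf v}=\mathsf P_{\mathbf v-\mathbf u}$. They give $4\min(\|\mathbf u\|^2,\|\mathbf v\|^2)\le16\|\mathbf u\|^2\|\mathbf v\|^2$. ∎

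### 2. Locating a path

**Lemma 4.** *Let $k=K$, $1<\alpha\le2$ and $0<\epsilon<1$. Put*
$$J_0=\ell\sum_p\gamma_{p,I}\min(\alpha,50\ell\gamma_{p,I}).$$
*There is a random variable $J_1\ge0$ with $\mathbb EJ_1\le100K\ell^2/P$ such that $J=\min(\alpha\ell g_I,J_0+J_1)$ satisfies*
$$\mathcal B(K,\ell)\ge\Pr\{J\le(1-\epsilon)\log n\}-n^{-\epsilon(1-1/\alpha)}.\tag{14}$$
*With known phases, (14) holds for $J=\alpha\ell g_I$.*

*Proof.* Let $\mathbf u_p$ be the contribution of paths $2,\dots,K$ to $\mathbf A_p\mathbf x$. Set $J_1=50\ell\sum_p\gamma_{p,I}\|\mathbf u_p\|^2$. Averaging over the signs and using (9) bounds its mean.

Reveal the design, the blocks, the signs and $I_2,\dots,I_K$. Let $\mathsf Q_i$ be the law of the observations when $I=i$, and let $\mathsf Q_0$ be their law with the first path removed. By (11) and additivity over packets, $D_\alpha(\mathsf Q_i\|\mathsf Q_0)$ is at most the value $J(i)$ of $J$ at $I=i$. Hölder's inequality gives
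$$\mathsf Q_i(E)\le\left(e^{J(i)}\mathsf Q_0(E)\right)^{1-1/\alpha}.$$
Apply this to the disjoint decision regions of any guess of $I$. By concavity, the probability that the guess is correct and $J\le(1-\epsilon)\log n$ is at most $n^{-\epsilon(1-1/\alpha)}$. So every guess errs with probability at least the right side of (14).

Finally, $\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)\ge\sum_i(|\hat x_i|-|x_i|)^2$. If $(\pi_i)$ is the posterior of $I$, the first block contributes in expectation at least
$$\nu\ell\,\mathbb E\Big(1-\sum_i\pi_i^2\Big)\ge\nu\ell\,\Big(1-\mathbb E\max_i\pi_i\Big).$$
The last factor is the error probability of the best guess. Summing over the $K$ blocks proves (14). ∎

### 3. Relative signs of the paths

**Lemma 5.** *Mark some pairs $(p,i)$ by a rule that depends only on $\mathbf A$. Let $\rho_p$ be the fraction of indices marked in packet $p$. Suppose that $2\le k\le K$ and*
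$$\mathbb E\frac1N\sum_{(p,i)\text{ unmarked}}\gamma_{p,i}\le\beta,\qquad k\,\mathbb E\sum_p\rho_p^2\le\frac14,\qquad \ell^2\le\frac{P}{3200k\beta}.$$
*Then $\mathcal B(k,\ell)\ge1/6$.*

*Proof.* Reveal the design, the support and $s_2,\dots,s_k$. Let $V$ and $D$ be the total variation distance and the Kullback–Leibler divergence between the laws for $s_1=\pm1$.

Let $\mathcal F$ be the event that no packet marks both $I_1$ and another $I_b$. It does not depend on the signs, and $\Pr(\mathcal F^c)\le k\,\mathbb E\sum_p\rho_p^2\le1/4$. On $\mathcal F$, each product $\gamma_{p,I_1}\gamma_{p,I_b}$ with $b\ge2$ has an unmarked factor. By (12), averaging over signs, and (9),
$$\mathbb E[D\mathbf 1_{\mathcal F}]\le100\ell^2\sum_{b\ge2}\sum_p\mathbb E[\gamma_{p,I_1}\gamma_{p,I_b}\mathbf 1_{\mathcal F}]\le\frac{400k\ell^2\beta}P\le\frac18.$$
Pinsker's inequality gives $\mathbb EV\le1/4+1/4=1/2$.

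On the coordinates $\{I_1,I_2\}$, the two candidate signals are orthogonal. Their distance is $2\sqrt{\nu\ell}$ even after a phase rotation. The squared distances from any estimate to the two candidates thus sum to at least $2\nu\ell$. So the expected squared distance on this pair is at least $\nu\ell(1-\mathbb EV)\ge\nu\ell/2$.

There are $\lfloor k/2\rfloor\ge k/3$ disjoint pairs, and $\operatorname{dist}^2$ is at least the sum of its values on the pairs. ∎

### 4. Proofs of Theorem 1, Proposition 2 and Corollary 1

The upper bound in Theorem 1 follows from (4), since $L\ge\log2$.

For the lower bound, take $\alpha=2$ and $\epsilon=1/2$ in Lemma 4. Whenever $\mathbb EJ\le(\log n)/40$, Markov's inequality and $n\ge2$ give
$$\mathcal B(K,\ell)\ge0.95-2^{-1/4}>0.1.\tag{15}$$
Since $\mathbb EJ\le2\ell$, this holds for $\ell\le(\log n)/80$. Also $\log n\ge L/2$. Combining this with Lemma 5, with no marks and $\beta=1$, we get
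$$\mathcal B(K,\ell)>0.1\quad\text{for all }\ \ell\le\max\left\{\frac L{160},\sqrt{\frac P{3200K}}\right\}.\tag{16}$$
Now (10) proves Theorem 1.

In Proposition 2, $\gamma_{p,i}\le1/P$ for all $p$ and $i$. Then $J_0\le50\ell^2/P$ and $\mathbb EJ\le150K\ell^2/P$. So (15) holds for $\ell^2=P\log n/(6000K)$, and (10) gives the claim.

In Corollary 1, sufficiency follows from Theorem 1 because $\sqrt{KP}/m=\sqrt{K/(mM)}$. For necessity, use the prior with $k=K$ and $\ell=\rho m/K$. A successful scheme forces $\mathcal B(K,\ell)\le0.05$ by (10). By (16), $m>KL/(160\rho)$ and $m>K/(3200M\rho^2)$. Finally, $m\ge M$. ∎

### 5. Proof of Theorem 2

*Achievability.* If $P=o(KL^2)$, the terms multiplied by $C$ in (4) are $o(KL)$. Letting $\delta\to0$ slowly gives $\kappa^\star\le1/2$. A receiver with known phases can treat the frame as one packet, so $\kappa_{\rm coh}\le1/2$ for every $P$.

*The coherent benchmark.* Suppose $\kappa$ is achieved with known phases. Fix $t>0$ and $0<\epsilon<1/2$, and set
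$$k=K,\qquad\alpha=1+\epsilon,\qquad \ell=\frac{(1-2\epsilon)\log n}{\alpha t}\le\frac Lt.\tag{17}$$
Since $\log n/L\to1$, (10) and (14) give
$$\Pr\{g_I\le t\}\le\kappa t\,\frac{1+\epsilon}{1-2\epsilon}+o(1).$$
Letting $\epsilon\to0$ yields $\limsup\Pr\{g_I\le t\}\le\kappa t$. By Fatou's lemma,
$$1\ge\liminf\mathbb Eg_I\ge\int_0^\infty(1-\kappa t)_+\,dt=\frac1{2\kappa}.\tag{18}$$
Hence $\kappa^\star\ge\kappa_{\rm coh}=1/2$.

*The converse.* Pass to a subsequence with $P\ge\lambda KL^2$. Suppose that $\kappa=1/2+a^2/4$ is achieved with unknown phases, where $0<a<1$.

We first show that the design must concentrate its energy. Put $h=1/(200L)$, and call $(p,i)$ *light* if $\gamma_{p,i}\le hg_i$. Let $g_i^-$ be the sum of the light entries of column $i$, and let $\tilde g_i=g_i-g_i^-/2$.

Use the parameters (17). If $\tilde g_I\le t$, then $g_I\le2t$, so every light entry of column $I$ has $50\ell\gamma_{p,I}\le1/2$. Therefore
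$$J_0\le\alpha\ell\tilde g_I\le(1-2\epsilon)\log n.$$
Moreover, $\mathbb EJ_1\le100/(\lambda t^2)=o(\log n)$. As before, (10) and (14) yield
$$\limsup\Pr\{\tilde g_I\le t\}\le\kappa t\qquad\text{for every }t>0.\tag{19}$$
The calculation in (18) now gives $\liminf\mathbb E\tilde g_I\ge1/(2\kappa)$. Together with (19) and $\tilde g_I\le g_I$, this implies
$$\limsup\mathbb Eg_I^-\le2-\frac1\kappa\le a^2,\qquad \limsup\mathbb E\left[g_I\mathbf 1_{\{g_I\le a\}}\right]\le\kappa a^2\le\tfrac34a^2.\tag{20}$$

We next show that such a design loses the relative signs. Mark $(p,i)$ if it is not light and $g_i>a$. By (20), the first condition of Lemma 5 eventually holds with $\beta=2a^2$.

Each column has at most $1/h$ marks, so $\sum_p\rho_p\le1/h$. Each marked entry exceeds $ha$, so the power limit gives $\rho_p\le1/(Pha)$. Hence
$$\sum_p\rho_p^2\le\frac1{Ph^2a}\le\frac{40000}{\lambda aK}.$$
Take $k=\lfloor\lambda aK/160000\rfloor$, which is eventually at least two, and $\ell^2=P/(6400ka^2)$. Lemma 5 and (10) give, eventually,
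$$\kappa KL\ge\left(\frac16-o(1)\right)\frac{\sqrt{kP}}{80a}\ge\frac{c_1\lambda}{\sqrt a}\,KL$$
for an absolute constant $c_1\in(0,1)$. With $a=(c_1\lambda)^2$, this says $\kappa\ge1$, which contradicts $\kappa\le3/4$. Thus $\kappa^\star\ge1/2+c_1^4\lambda^4/4$. ∎
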